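# Demonstrations Rescale Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular and linear Markov decision processes (MDPs), $N$ expert demonstrations are known to reduce the sample complexity of reinforcement learning (RL) from order $1/\varepsilon^2$ to order $1/(N\varepsilon^2)$. We determine their effect on every finite class $\mathcal M$ of MDPs, with no structural assumption on the class or the expert. Let $\mathcal C_0(\Delta)$ be the number of episodes needed to find a $\Delta$-optimal policy without demonstrations, from the hardest start state. We show that matching the expert to accuracy $\varepsilon$ takes about $N\,\mathcal C_0(N\varepsilon)$ episodes. More exactly, with horizon $H$ and $\ell\approx\log|\mathcal M|$, the sample complexity lies, up to constants, between
$$\frac1\varepsilon\sup_{\Delta\gtrsim N\varepsilon}\Delta\,\mathcal C_0(\Delta)\qquad\text{and}\qquad\frac{H\ell}{\varepsilon}\int_{\Delta\gtrsim N\varepsilon/\ell}\big(\mathcal C_0(\Delta)+\Delta^{-2}\big)\,\mathrm d\Delta .$$
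The dependence on $H$ and $\ell$ cannot be improved in general, apart from logarithms. In particular, every class that is learnable at rate $1/\varepsilon^2$ is learnable at rate $1/(N\varepsilon^2)$ with demonstrations. The upper bound is attained by a demonstration-regularized method, so this approach is near-optimal class by class.

## 1 Introduction

Many RL systems are first fitted to expert trajectories and then fine-tuned with rewards, both in robotics (Rajeswaran et al., 2018) and in language modeling (Ouyang et al., 2022). The expert trajectories carry no rewards. How many rewarded episodes do they save?

Tiapkin et al. (2024) gave a quantitative answer for two classes of MDPs. Their method clones the expert and then solves an MDP regularized towards the clone. From $N$ demonstrations of a near-optimal expert, it identifies an $\varepsilon$-optimal policy in $\widetilde O(H^6S^3A^2/(N\varepsilon^2))$ episodes in tabular MDPs. In linear MDPs with a log-linear expert it needs $\widetilde O(H^6d^3/(N\varepsilon^2))$ episodes. The analysis requires an expert that can be cloned and exploration bonuses built for the class at hand. It leaves open whether the factor $1/N$ comes from these structures or from a general principle. We identify the principle.

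**Imitation learning.** Without rewards, the limits of behavior cloning are understood in tabular MDPs (Rajaraman et al., 2020) and for experts in a known policy class (Foster et al., 2024). The policy class can sometimes be replaced by a class of rewards or values (Syed and Schapire, 2007; Moulin et al., 2025). Joshi et al. (2025) obtain fast rates in this way for contextual bandits, while Viano et al. (2026) show that realizability of the expert's value function is not enough offline. These works do not trade demonstrations against rewarded episodes.

**Best policy identification with demonstrations.** Fast rates for KL-regularized RL have since been sharpened for tabular MDPs with a generative model (Liu, 2026) and extended to Bellman-complete classes of bounded eluder dimension (Zhao et al., 2025). The latter result can be inserted into the reduction of Tiapkin et al., again for experts that can be cloned. Related work studies Bayesian bandits with a parametric expert (Hao et al., 2023), interactive experts (Amortila et al., 2022), guide policies with good coverage (Uchendu et al., 2023), and the coverage of the cloned policy (Wagenmaker et al., 2025). For RL without demonstrations, the decision-estimation coefficient gives a theory for arbitrary model classes (Foster et al., 2021, 2023). We know of no earlier counterpart with demonstrations.

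**A rescaling law.** Let $\mathcal C(\varepsilon,N,\delta)$ be the minimax number of episodes needed to come within $\varepsilon$ of the expert's value with probability $1-\delta$. Set $\ell=\log(3(|\mathcal M|+1)/\delta)$. Our main result is that, for every finite class $\mathcal M$, all $N\ge1$, all $\varepsilon\in(0,1)$ and all $\delta\le1/4$,
$$
\frac1{8\varepsilon}\sup_{\Delta\ge8N\varepsilon}\Delta\,\mathcal C_0(\Delta)\;\le\;\mathcal C(\varepsilon,N,\delta)\;\le\;2+\frac{C H\ell}{\varepsilon}\int_{N\varepsilon/(384\ell)}^\infty\big(\mathcal C_0(\Delta)+\Delta^{-2}\big)\,\mathrm d\Delta, \tag{1}
$$
where $C$ is a universal constant. The left side is at least $N\mathcal C_0(8N\varepsilon)$. When $\mathcal C_0$ decays at least like $1/\Delta$, the right side is, up to a logarithm, $HN$ times the integrand at the lower limit. The term $\Delta^{-2}$ is the cost of evaluating a single policy.

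Demonstrations therefore leave the learner with the original problem at the coarser accuracy $N\varepsilon$, with one useful episode out of $N$. The rate of Tiapkin et al. is the case $N\cdot(N\varepsilon)^{-2}$.

Our contributions are as follows.

- We construct, from demonstrations of an arbitrary expert, a reference policy whose regularized optimal value is at most $2\lambda\ell/N$ below the expert's value. Here $\lambda$ is the regularization parameter (Theorem 1).
- We turn any learner for unregularized RL into one that reaches the regularized optimal value at a fast rate (Theorem 2). This is the main step, and it uses no coverage, completeness or eluder condition.
- We deduce the upper bound in (1) (Theorem 3). To our knowledge it gives the first $1/(N\varepsilon^2)$ rate for classes of low Bellman rank, including low-rank MDPs with unknown features.
- We prove the lower bound in (1) for every class, and give classes on which the upper bound is attained up to logarithms (Theorems 4 and 5).

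These results concern sample complexity. Our algorithm enumerates the model class and is not computationally efficient in general.

## 2 Setting

**MDPs.** The state space is a finite disjoint union $\mathcal S_1\sqcup\dots\sqcup\mathcal S_H\sqcup\{\bot\}$, and the action set is finite. Their sizes do not enter (1). An MDP assigns to each $s\in\mathcal S_h$ and action $a$ a finitely supported joint law for the reward and the next state, which lies in $\mathcal S_{h+1}\cup\{\bot\}$, with $\mathcal S_{H+1}=\emptyset$.

An episode may start at any state and ends at $\bot$. An episode started at $\bot$ is empty. We normalize the return $R$ of every episode to lie in $[0,1]$. A *trajectory* is the sequence of states and actions of an episode, without the rewards. Partially observed problems with a terminal reward fit this model by taking observation histories as states.

The learner knows a class $\mathcal M=\{M_1,\dots,M_K\}$ that contains the true MDP $M_{k_\star}$. Start states are drawn from an arbitrary unknown distribution $\mu$, which may be a point mass. Throughout, $\ell=\log(3(K+1)/\delta)$.

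**Policies and values.** A policy maps the states and actions seen so far in the episode to a distribution over actions. A *mixture* of policies draws one of them at the start of the episode. For policy $\pi$ started at $s$ in $M_k$, we write $P^\pi_{k,s}$ for the law of the trajectory and $V^\pi_k(s)$ for the expected return. We set $V_k^\star(s)=\max_\pi V_k^\pi(s)$. Omitting $k$ means $k=k_\star$, and omitting $s$ means averaging over $s\sim\mu$.

**Trajectory Hellinger divergence.** For two distributions on a finite set, let $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$. Given a reference policy $\tilde\pi$ and $\lambda>0$, define
$$
D(\pi,\tilde\pi)=\mathbb E_{s\sim\mu}\,\mathsf h^2\big(P^\pi_s,P^{\tilde\pi}_s\big),\qquad V^\star_{\tilde\pi,\lambda}=\max_\pi\big\{V^\pi-\lambda D(\pi,\tilde\pi)\big\}.
$$
The maximization can be done separately for each start state, so one maximizer works for all $\mu$. Since $\mathrm{KL}\ge2\mathsf h^2$, the value $V^\star_{\tilde\pi,\lambda}$ is at least the KL-regularized optimal value.

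**Sample complexities.** In each episode a learner chooses a policy and observes the trajectory with its rewards. After a fixed number of episodes it outputs a policy.

**Definition 1 (without demonstrations).** $\mathcal C_0(\Delta)$ is the least $T$ with the following property. For every state $s$, some learner that uses $T$ episodes started at $s$ outputs $\hat\pi$ with $V^\star(s)-V^{\hat\pi}(s)\le\Delta$ with probability at least $1/2$, whichever model in $\mathcal M$ is true.

The function $\mathcal C_0$ is finite and non-increasing, and it vanishes for $\Delta\ge1$. We put
$$
\overline{\mathcal C}_0(\Delta)=\mathcal C_0(\Delta)+\Delta^{-2},\qquad I(x)=\int_x^\infty\overline{\mathcal C}_0(\Delta)\,\mathrm d\Delta .
$$

**Definition 2 (with demonstrations).** The learner first receives $N$ independent trajectories of an unknown expert policy $\pi^{\mathrm E}$. Demonstrations and episodes both start from $\mu$. Then $\mathcal C(\varepsilon,N,\delta)$ is the least $T$ such that some learner using $T$ episodes guarantees $V^{\pi^{\mathrm E}}-V^{\hat\pi}\le\varepsilon$ with probability at least $1-\delta$, for every $k_\star$, $\mu$ and $\pi^{\mathrm E}$.

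The expert may be stochastic, history-dependent and suboptimal, and the learner cannot reset to states of its choice. If the expert is $\varepsilon$-optimal, the output is $2\varepsilon$-optimal, which is the guarantee sought by Tiapkin et al. (2024).

## 3 Learning the reference policy

An arbitrary expert cannot be cloned from a number of demonstrations that is independent of the state space. Fine-tuning needs less than a clone. It is enough that the reference policy be close to *some* policy as good as the expert.

**Barycenter.** Fix a start state $s$ and nonnegative weights $w=(w_0,\dots,w_K)$ with $w_0>0$. Let $P_0$ be the uniform law on all trajectories from $s$ that respect the layers. Choose policies $\pi_1,\dots,\pi_K$ and a law $Q$ on these trajectories to maximize
$$
\sum_{k=1}^Kw_kV_k^{\pi_k}(s)-4\lambda\sum_{k=0}^Kw_k\,\mathsf h^2(P_k,Q),\qquad\text{where }P_k=P^{\pi_k}_{k,s}\text{ for }k\ge1. \tag{2}
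$$
A maximizer exists by compactness, and we fix one for each $(s,w)$. Let $\tilde\pi^w$ be the policy that, from start state $s$, draws each action from its conditional law under $Q$ given the history.

**Updates.** Start from $w^1=(1,\dots,1)$. For the $t$-th demonstration $\tau^t$, solve (2) at its start state with weights $w^t$, and set
$$
w_k^{t+1}=w_k^t\sqrt{P_k(\tau^t)/Q(\tau^t)},\qquad k=0,\dots,K. \tag{3}
$$
The reference policy $\tilde\pi$ is the uniform mixture of $\tilde\pi^{w^1},\dots,\tilde\pi^{w^N}$.

**Theorem 1.** *For every expert and every $\lambda>0$, with probability at least $1-\delta/3$,*
$$V^\star_{\tilde\pi,\lambda}\ge V^{\pi^{\mathrm E}}-\frac{2\lambda\ell}{N}.$$

The proof is in Appendix B. The last term plays the role of $\lambda\,\mathrm{KL}_{\rm traj}(\pi^{\mathrm E}\|\pi^{\rm BC})$ in Theorem 2 of Tiapkin et al. (2024).

**Remark 1.** Objective (2) is a Hellinger analogue of the distillation objective of Teh et al. (2017). Square roots of likelihood ratios come from robust testing (Birgé, 1983). Multiplicative weights over reward hypotheses are used by Syed and Schapire (2007) and Joshi et al. (2025), and weights over sets of model–policy pairs by Liu et al. (2025).

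## 4 Demonstration-regularized RL

We now fix any reference policy $\tilde\pi$ and look for a policy whose value is nearly $V^\star_{\tilde\pi,\lambda}$. A policy at divergence $D$ from $\tilde\pi$ can differ from it in two ways. It can reweight the actions of $\tilde\pi$ moderately, and importance sampling handles this. It can also take actions that $\tilde\pi$ almost never takes, but only with probability $O(D)$. After such a departure, a continuation that loses $O(\lambda)$ is good enough, because the penalty $\lambda D$ pays for the loss. This is why exploration is needed only at accuracy $\lambda$.

The difficulty is that the places of departure are unknown, and no state need be visited twice. We therefore learn a fallback policy that is good from nearly all states that $\tilde\pi$ visits.

### 4.1 The fallback policy

**Probes.** Fix a state $s$, a probability vector $w$ on $\{1,\dots,K\}$ and an accuracy $\Delta$. Let the greedy policy $\pi^{\rm g}_{s,w}$ maximize $\sum_kw_kV^\pi_k(s)$. Simulate the learner of Definition 1 for $(s,\Delta)$, generating each of its episodes from a model freshly drawn from $w$. This uses no real episodes.

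Let $q_{s,w,\Delta}$ be the law of a policy that is, with probability $1/3$ each:

- the greedy policy $\pi^{\rm g}_{s,w}$;
- the output of the simulated learner;
- the policy that the simulated learner used in a uniformly chosen episode (or its output, if it uses no episodes).

For a tolerance $\eta>0$, we mix over the scales $\Delta_j=2^j\eta/3$:
$$
q_{s,w}=\frac1W\sum_{j\ge0}\Delta_j\overline{\mathcal C}_0(\Delta_j)\,q_{s,w,\Delta_j},\qquad W=\sum_{j\ge0}\Delta_j\overline{\mathcal C}_0(\Delta_j). \tag{4}
$$

**Sampling rule.** Restart from uniform weights $w^1$ on $\{1,\dots,K\}$. In episode $t=1,\dots,n_1$, draw $i$ uniformly from $\{1,\dots,H\}$ and follow $\tilde\pi$ up to the $i$-th state $s_i$. We set $s_i=\bot$ if the episode has already ended. Draw $\pi\sim q_{s_i,w^t}$ and run it as if a new episode began at $s_i$. Obtain $w^{t+1}$ from $w^t$ by Bayes' rule, using only this last part of the episode, rewards included.

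From a state $s$, the *fallback policy* $\pi^{\rm F}$ is the uniform mixture of $\pi^{\rm g}_{s,w^1},\dots,\pi^{\rm g}_{s,w^{n_1}}$.

**Proposition 1.** *Let $g(s)=V^\star(s)-V^{\pi^{\rm F}}(s)$. With probability at least $1-\delta/3$,*
$$
\xi:=\sum_{i=1}^H\mathbb E_{\tilde\pi}\big[(g(s_i)-\eta)_+\big]\le\frac{4800\,H\ell\,I(\eta/6)}{n_1}.
$$

The proof is in Appendix C. Running an algorithm on a reference model to obtain an exploration distribution is the idea behind the lower bounds of Foster et al. (2021, 2023), and the Bayesian update follows their estimation-to-decisions scheme. Here the simulation is part of the algorithm and is performed at each state reached. Deviating at a uniformly random step also appears in the sampling rule of Tiapkin et al. (2024).

### 4.2 Choosing the output

Set $\eta=\lambda/16$ and $\alpha=\lambda/(832H)$. Suppose first that $\lambda\le208H$.

**Candidates.** Let $\pi_k$ attain the regularized optimum around $\tilde\pi$ in model $M_k$, from every start state. The candidate $\pi_k'$ follows $\pi_k$ and tracks the product of the ratios $\pi_k/\tilde\pi$ of the action probabilities along the episode. If a sampled action would push this product above $4$, the candidate discards the action and starts $\pi^{\rm F}$ from the current state.

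**Decision rule.** The sampling policy $b$ follows $\tilde\pi$ with probability $1/2$. Otherwise it follows $\tilde\pi$ up to the $i$-th state, with $i$ uniform in $\{1,\dots,H\}$, and then starts $\pi^{\rm F}$. Write $\pi(\tau)$ for the product of the action probabilities of $\pi$ along $\tau$. Collect $n_2$ episodes $(\tau^t,R^t)$ with $b$, and output $\hat\pi=\pi'_{\hat k}$, where
$$
\hat k\in\arg\max_k\prod_{t=1}^{n_2}\big(1+\alpha\,u_k(\tau^t)R^t\big),\qquad u_k(\tau)=\frac{\pi_k'(\tau)-\tilde\pi(\tau)}{b(\tau)}. \tag{5}
$$
This is the logarithmic smoothing estimator of Sakhi et al. (2024), applied to differences from the reference policy.

When $\lambda>208H$, no fallback is needed. We then use (5) with $b=\tilde\pi$ and with the small perturbations of $\tilde\pi$ defined in Appendix D.3.

**Theorem 2.** *For every $\tilde\pi$, $\lambda>0$ and $\varepsilon>0$, there is a choice of $n_1,n_2$ with*
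$$n_1+n_2\le2+4\cdot10^4\,\frac{H\ell}{\varepsilon}\,I(\lambda/96)$$
*for which $V^{\hat\pi}\ge V^\star_{\tilde\pi,\lambda}-\varepsilon$ with probability at least $1-2\delta/3$.*

The proof is in Appendix D. If $\mathcal C_0(\Delta)\le B/\Delta^2$ with $B\ge1$, the bound is of order $BH\ell/(\lambda\varepsilon)$. The output is not charged its own penalty, so this guarantee is weaker than regularized best policy identification. It is all that the reduction needs.

### 4.3 Sample complexity

> **Algorithm 1: Demonstration-regularized RL for a model class**
>
> 1. Set $\lambda=N\varepsilon/(4\ell)$.
> 2. Compute $\tilde\pi$ from the demonstrations by (2) and (3).
> 3. Run the procedure of Theorem 2 with accuracy $\varepsilon/2$, and return its output.

**Theorem 3.** *For every finite class $\mathcal M$, every $N\ge1$ and all $\varepsilon,\delta\in(0,1)$, Algorithm 1 shows that*
$$
\mathcal C(\varepsilon,N,\delta)\le2+8\cdot10^4\,\frac{H\ell}{\varepsilon}\;I\!\left(\frac{N\varepsilon}{384\,\ell}\right).
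$$

*Proof.* With probability at least $1-\delta$, Theorems 1 and 2 give $V^{\hat\pi}\ge V^\star_{\tilde\pi,\lambda}-\varepsilon/2\ge V^{\pi^{\mathrm E}}-\varepsilon$. ∎

Evaluating the integral gives explicit rates.

**Corollary 1.** *Suppose that $\mathcal C_0(\Delta)\le B\Delta^{-r}$ for all $\Delta>0$, where $B\ge1$ and $r\ge2$. Then for $N\le\ell/\varepsilon$,*
$$
\mathcal C(\varepsilon,N,\delta)\le2+C_r\,\frac{BH\ell^{\,r}}{N^{r-1}\varepsilon^r},
$$
*where $C_r$ depends only on $r$. For $r=2$ this holds for every $N$.*

As an example, suppose that there are $A$ actions, and that the $K$ optimal $Q$-functions of the class have Bellman rank at most $d$ in every model and from every start state. This holds for low-rank MDPs with unknown features (Agarwal et al., 2020). Theorem 1 of Jiang et al. (2017) gives $\mathcal C_0(\Delta)=\widetilde O(d^2H^3A\log K/\Delta^2)$, where $\widetilde O$ also hides the logarithm of their norm parameter. Hence $\widetilde O(d^2H^4A\,\ell^3/(N\varepsilon^2))$ episodes suffice to match any expert.

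**Remark 2 (infinite classes).** Suppose that every model is within total variation $\zeta/H$, at each state and action, of a member of a finite subclass. Episode laws and values then differ by at most $\zeta$. Algorithm 1 for the subclass, run with $T$ episodes, therefore has accuracy $\varepsilon+2\zeta$ and failure probability at most $\delta+(N+T)\zeta$. So $\log K$ can be replaced by a metric entropy. For tabular MDPs this gives a worse polynomial in $S$ and $A$ than Tiapkin et al. (2024). Linear MDPs are covered when their transition measures have small entropy.

## 5 Lower bounds

The rescaling in Theorem 3 is forced in every class.

**Theorem 4.** *For every class $\mathcal M$, every $N\ge1$, $\varepsilon\in(0,1)$ and $\delta\le1/4$,*
$$\mathcal C(\varepsilon,N,\delta)\ge\frac1{8\varepsilon}\sup_{\Delta\ge8N\varepsilon}\Delta\,\mathcal C_0(\Delta).$$
*This holds even if $\mu$ is known and the expert is promised to be deterministic and optimal.*

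The proof, in Appendix E.1, places the hard problem at a start state that the demonstrations miss. Rare states play the same role in the imitation lower bound of Rajaraman et al. (2020).

Taking $\Delta=8N\varepsilon$ shows that the powers of $N$ and $\varepsilon$ in Corollary 1 are correct whenever its hypothesis is tight at that scale. Also, a class that needs exponentially many episodes at a constant accuracy still needs exponentially many until $N$ is of order $1/\varepsilon$.

Together, the two theorems compare Algorithm 1 with every other use of the demonstrations.

**Corollary 2.** *Suppose that some learner is $\varepsilon$-optimal on $\mathcal M$ with probability $3/4$, for every $\mu$, given $T$ episodes and $N$ demonstrations of a deterministic optimal expert. Then Algorithm 1, given $\lceil3072\,\ell N\rceil$ demonstrations of any expert, comes within $\varepsilon$ of that expert with probability $1-\delta$ after*
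$$O\Big(1+H\ell\Big(T\log\frac1\varepsilon+\frac1{N\varepsilon^2}\Big)\Big)\ \text{ episodes.}$$

*Proof.* The lower limit of the integral in Theorem 3 is now at least $8N\varepsilon$. On that range Theorem 4 gives $\mathcal C_0(\Delta)\le8\varepsilon T/\Delta$, and $\mathcal C_0$ vanishes beyond $1$. So the integral is at most $8\varepsilon T\log(1/\varepsilon)+1/(8N\varepsilon)$. ∎

The factors $H$ and $\ell$ that separate the two sides of (1) cannot be removed.

**Theorem 5.** *Let $H,A,L\ge1$ be integers, let $N$ be a positive multiple of $L$, and let $0<\varepsilon\le L/(256N)$. There is a class of horizon $H$ with $\log K=L\log(16HAN/L)$ such that*
$$
\mathcal C_0(\Delta)\le\frac{A\log(2A)}{\Delta^2}\ \text{ for all }\Delta\ge4\varepsilon,\qquad\text{and}\qquad\mathcal C(\varepsilon,N,1/4)\ge2^{-20}\,\frac{HAL^2}{N\varepsilon^2}.
$$

The proof is in Appendix E.2. Once $N\ge1536\,\ell$, Theorem 3 matches this bound up to logarithms in $H$, $A$ and $N$, in all parameters at once.

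**Remark 3 (why all start states matter).** One cannot replace $\mathcal C_0$ by the complexity under the actual $\mu$. Let $s$ have $1/p$ actions, of which one unknown action pays $1$ and the rest pay $0$, and let $\mu=(1-p)\delta_\bot+p\delta_s$. Under this $\mu$, $O(\Delta^{-2})$ episodes suffice at every accuracy $\Delta$. However, $\mathcal C_0(1/4)\ge1/(2p)-1$. For small $p$, the proof of Theorem 4 then shows that accuracy $\varepsilon=p/4$ requires $\Omega(\varepsilon^{-2})$ episodes under this $\mu$, for all $N\le1/(8p)$.

## 6 Conclusion

The number of episodes that demonstrations save is determined by the sample complexity of the same class without them, up to the horizon, the entropy of the class and the cost of policy evaluation. Summarizing the demonstrations in one reference policy and then fine-tuning attains this number within the same factors. Three questions remain open: whether the entropy of the model class can be replaced by a value-based quantity, whether Algorithm 1 has an oracle-efficient version, and what law governs preference feedback over general classes.

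# Appendix

## A Notation

A *history* is a sequence $x=(s_1,a_1,\dots,s_i)$, indexed from the start of the episode. A trajectory $\tau$ is a history that ends at $\bot$. It has $|\tau|\le H$ actions. We write $x_i$ for its prefix ending at $s_i$ and $\tau_{i:}$ for its suffix starting at $s_i$.

The *weights* of a policy are $\pi(x)=\prod_{j<i}\pi(a_j|x_j)$ and $\pi(x,a)=\pi(x)\pi(a|x)$. Let $p_k(x)$ be the product of the transition probabilities of $M_k$ along $x$, and let $\rho(x)=\mu(s_1)p_{k_\star}(x)$. Then
$$P^\pi_{k,s}(\tau)=\pi(\tau)p_k(\tau),\qquad D(\pi,\tilde\pi)=\frac12\sum_\tau\rho(\tau)\Big(\sqrt{\pi(\tau)}-\sqrt{\tilde\pi(\tau)}\Big)^2 .$$

A rule that uses private randomness, such as a mixture or a candidate $\pi'_k$, also has weights: $\pi(x)$ is the probability that it produces the actions of $x$ when shown the states of $x$. The policy $\pi(a|x)=\pi(x,a)/\pi(x)$ has the same episode law as the rule in every model, and we identify the two. Weights, laws and values are linear under mixtures. Learners are extended arbitrarily to data that no model in the class can produce.

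We use three standard facts: $\mathsf h^2$ is jointly convex, $\mathrm{TV}\le\sqrt{2\mathsf h^2}$, and $\mathsf h^2(P,Q)\ge\frac12\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2$ for every event $E$. Two further tools, Lemmas 5 and 6, are proved in Appendix F.

## B Proof for the reference policy

**Lemma 1.** *Let $(\pi_1,\dots,\pi_K,Q)$ maximize (2). Then $Q$ has full support, and the following hold.*

*(a) For every $\tau$, $\ \sum_{k=0}^Kw_k\sqrt{P_k(\tau)/Q(\tau)}\le\sum_{k=0}^Kw_k$.*

*(b) Let $k\ge1$ have $w_k>0$, let $\pi$ be any policy, and put $P=P^\pi_{k,s}$. Then $P\ll P_k$ and*
$$
\mathbb E_{P}\sqrt{Q/P_k}\le1-\frac1{2\lambda}\Big(V_k^\pi(s)-V_k^{\pi_k}(s)+\lambda\,\mathsf h^2\big(P_k,P^{\tilde\pi^w}_{k,s}\big)\Big).
$$

*Proof.* Put $f=\sum_{k\ge0}w_k\sqrt{P_k}$, which is positive everywhere because $w_0>0$. The law $Q$ maximizes $\sum_\tau f\sqrt Q$, so $\sqrt Q=f/\|f\|_2$ by Cauchy–Schwarz. Hence $Q$ has full support, and the left side of (a) equals $\|f\|_2$. By the triangle inequality, $\|f\|_2\le\sum_kw_k$.

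For (b), replace $\pi_k$ by the mixture $(1-v)\pi_k+v\pi$. By optimality, the function
$$
\phi(v)=(1-v)V_k^{\pi_k}(s)+vV_k^\pi(s)+4\lambda\sum_\tau\sqrt{Q\,\big((1-v)P_k+vP\big)}
$$
is maximized over $[0,1]$ at $v=0$. If $P(\tau)>0=P_k(\tau)$ for some $\tau$, then $\phi(v)-\phi(0)\ge c\sqrt v-O(v)$ with $c>0$, a contradiction. So $P\ll P_k$, and the inequality $\phi'(0)\le0$ reads
$$
\mathbb E_P\sqrt{Q/P_k}\le1-\mathsf h^2(P_k,Q)-\frac{V_k^\pi(s)-V_k^{\pi_k}(s)}{2\lambda}. \tag{6}
$$

It remains to pass from $Q$ to its policy. We use the argument of the Pythagorean lemma of Bar-Yossef et al. (2004). By the chain rule, $Q(\tau)=\tilde\pi^w(\tau)\bar p(\tau)$, where $\bar p$ is a product of history-dependent transition probabilities. Both $\pi_k\bar p$ and $\tilde\pi^w\bar p$ are probability laws, so $\sum_\tau\sqrt{\pi_k\tilde\pi^w}\,\bar p\le1$. Since $\sqrt{p_k\bar p}\le(p_k+\bar p)/2$,
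$$
\sum_\tau\sqrt{P_kQ}=\sum_\tau\sqrt{\pi_k\tilde\pi^w}\sqrt{p_k\bar p}\le\frac12\sum_\tau\sqrt{\pi_k\tilde\pi^w}\,p_k+\frac12 .
$$
This says that $\mathsf h^2(P_k,Q)\ge\frac12\mathsf h^2(P_k,P_{k,s}^{\tilde\pi^w})$. Substituting into (6) proves (b). ∎

**Proof of Theorem 1.** The weight $w_0^t$ is always positive. By Lemma 1(b) with $\pi=\pi^{\mathrm E}$ and induction, so is $w^t_{k_\star}$, almost surely. Let $X_t=w^t_{k_\star}/w^{t+1}_{k_\star}$. By Lemma 1(a) the total weight never increases, so
$$\prod_{t=1}^NX_t=\frac1{w^{N+1}_{k_\star}}\ge\frac1{K+1}.$$
Average Lemma 1(b) over the start state of $\tau^t$. The definition of the regularized optimum gives
$$
\mathbb E[X_t\mid\tau^1,\dots,\tau^{t-1}]\le1-e_t,\qquad e_t=\frac{V^{\pi^{\mathrm E}}-V^\star_{\tilde\pi^{w^t},\lambda}}{2\lambda}.
$$
By Lemma 5, $\sum_te_t\le\log(K+1)+\log(3/\delta)=\ell$ with probability at least $1-\delta/3$.

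Finally, mix the $N$ maximizers that define the values $V^\star_{\tilde\pi^{w^t},\lambda}$. Values are linear and $D$ is jointly convex under mixtures. Therefore
$$V^\star_{\tilde\pi,\lambda}\ge\frac1N\sum_{t=1}^NV^\star_{\tilde\pi^{w^t},\lambda}\ge V^{\pi^{\mathrm E}}-\frac{2\lambda\ell}N. \qquad∎$$

## C Proof for the fallback policy

Let $\mathbb P^\pi_{k,s}$ be the law of an episode from $s$ in $M_k$, rewards included. Define
$$\bar{\mathbb P}^\pi_{w,s}=\sum_kw_k\mathbb P^\pi_{k,s},\qquad d_{s,w}(\pi)=\mathsf h^2\big(\mathbb P^\pi_{k_\star,s},\bar{\mathbb P}^\pi_{w,s}\big),\qquad g_w(s)=V^\star(s)-V^{\pi^{\rm g}_{s,w}}(s).$$
The next lemma shows that if the greedy policy is poor at $s$, then a probe at $s$ distinguishes the true model from the average model.

**Lemma 2.** *If $g_w(s)>3\Delta$, then $\ \mathbb E_{\pi\sim q_{s,w,\Delta}}\,d_{s,w}(\pi)>1/\big(400\,\overline{\mathcal C}_0(\Delta)\big)$.*

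*Proof.* Write $d=d_{s,w}$, $\pi^{\rm g}=\pi^{\rm g}_{s,w}$, $T=\mathcal C_0(\Delta)$ and $\gamma=1/(400\overline{\mathcal C}_0(\Delta))$. Suppose that the expectation is at most $\gamma$. Let $\pi^1,\dots,\pi^T$ be the policies of the simulated learner and $\pi^{\rm out}$ its output. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the law and expectation of the simulation. Each component of $q_{s,w,\Delta}$ has weight $1/3$, so
$$
d(\pi^{\rm g})\le3\gamma,\qquad\bar{\mathbb E}\,d(\pi^{\rm out})\le3\gamma,\qquad\bar{\mathbb E}\sum_{t\le T}d(\pi^t)\le3T\gamma .
$$

Let $E$ be the event that $\pi^{\rm out}$ is $\Delta$-optimal at $s$ in the true model. It has probability at least $1/2$ when the learner is run in the true model. Lemma 6 then gives $\bar{\mathbb P}(E)\ge1/4-96T\gamma$. By Markov's inequality, $\bar{\mathbb P}\big(d(\pi^{\rm out})>\Delta^2/2\big)\le6\gamma\Delta^{-2}$.

Since $96T\gamma+6\gamma\Delta^{-2}\le96/400<1/4$, some policy $\pi^\circ$ is $\Delta$-optimal at $s$ and has $d(\pi^\circ)\le\Delta^2/2$. Also $d(\pi^{\rm g})\le3\gamma\le\Delta^2/2$.

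Put $\bar V^\pi=\sum_kw_kV_k^\pi(s)$. Returns lie in $[0,1]$, so $|V^\pi(s)-\bar V^\pi|\le\sqrt{2d(\pi)}\le\Delta$ for $\pi\in\{\pi^\circ,\pi^{\rm g}\}$. As $\pi^{\rm g}$ maximizes $\bar V^\pi$,
$$
V^{\pi^{\rm g}}(s)\ge\bar V^{\pi^{\rm g}}-\Delta\ge\bar V^{\pi^\circ}-\Delta\ge V^{\pi^\circ}(s)-2\Delta\ge V^\star(s)-3\Delta .
$$
This contradicts $g_w(s)>3\Delta$. ∎

**Proof of Proposition 1.**

*Step 1. Combining the scales.* If $g_w(s)>\eta$, choose $j\ge0$ with $3\Delta_j<g_w(s)\le6\Delta_j$. By Lemma 2 and (4), $\mathbb E_{q_{s,w}}d_{s,w}\ge\Delta_j/(400W)$. Hence, for all $s$ and $w$,
$$
(g_w(s)-\eta)_+\le2400\,W\;\mathbb E_{\pi\sim q_{s,w}}\,d_{s,w}(\pi). \tag{7}
$$
By monotonicity, $\Delta_j\overline{\mathcal C}_0(\Delta_j)\le2\int_{\Delta_j/2}^{\Delta_j}\overline{\mathcal C}_0$. Summing over $j$ gives $W\le2I(\eta/6)$.

*Step 2. Estimation.* Let $\nu$ be the law of $s_i$ under $\tilde\pi$, with $i$ uniform in $\{1,\dots,H\}$. In episode $t$ the probe starts at some $s\sim\nu$ and uses some $\pi\sim q_{s,w^t}$. By the Markov property, the rest $z$ of the episode has law $\mathbb P^\pi_{k_\star,s}$. Put
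$$X_t=\sqrt{\bar{\mathbb P}^\pi_{w^t,s}(z)\big/\mathbb P^\pi_{k_\star,s}(z)}=\sqrt{w^t_{k_\star}/w^{t+1}_{k_\star}} .$$
Then $\prod_tX_t\ge K^{-1/2}$. Given the earlier episodes, $X_t$ has mean $1-e_t$, where
$$e_t=\mathbb E_{s\sim\nu}\,\mathbb E_{\pi\sim q_{s,w^t}}\,d_{s,w^t}(\pi).$$
By Lemma 5, $\sum_te_t\le\frac12\log K+\log(3/\delta)\le\ell$ with probability at least $1-\delta/3$.

*Step 3. Averaging.* We have $g=\frac1{n_1}\sum_tg_{w^t}$. Convexity of the positive part and (7) give
$$
\xi=H\,\mathbb E_{\nu}(g-\eta)_+\le\frac H{n_1}\sum_t\mathbb E_\nu(g_{w^t}-\eta)_+\le\frac{2400\,HW\ell}{n_1}\le\frac{4800\,H\ell\,I(\eta/6)}{n_1}. \qquad∎
$$

## D Proof for the regularized problem

### D.1 Switching to the fallback policy

**Lemma 3.** *Let $\pi$ be any policy, let $\pi'$ be the candidate built from it in Section 4.2, and let $D=D(\pi,\tilde\pi)$. Then $\pi'(\tau)=\tilde\pi(\tau)=0$ whenever $b(\tau)=0$. With $u=(\pi'-\tilde\pi)/b$,*
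$$V^\pi-V^{\pi'}\le8\eta D+4\xi,\qquad u\ge-2,\qquad\mathbb E_b[u^2]\le208\,HD .$$

*Proof.* Call $(x,a)$ *excessive* if $\pi(x,a)>4\tilde\pi(x,a)$. Call a history *clean* if none of its prefixes $(x_j,a_j)$ is excessive. Every clean history has $\pi(x)\le4\tilde\pi(x)$. The weight with which $\pi'$ switches to the fallback at a nonterminal history $x$ is
$$
\kappa(x)=\mathbf 1\{x\text{ clean}\}\sum_{a:\,(x,a)\text{ excessive}}\pi(x,a)\ \le\ 4\tilde\pi(x).
$$
From the definitions of $\pi'$ and $b$,
$$
\pi'(\tau)=\pi(\tau)\mathbf 1\{\tau\text{ clean}\}+\sum_{i\le|\tau|}\kappa(x_i)\pi^{\rm F}(\tau_{i:}),\qquad b(\tau)\ge\frac{\tilde\pi(\tau)}2+\frac1{2H}\sum_{i\le|\tau|}\tilde\pi(x_i)\pi^{\rm F}(\tau_{i:}). \tag{8}
$$
This proves the claim about supports and the bound $u\ge-2$.

*Probability of switching.* Let $\beta=\sum_x\rho(x)\kappa(x)$. This is the probability under $\pi$ that the trajectory is not clean. Decomposing this event by its first excessive prefix shows that its probability under $\tilde\pi$ is at most $\beta/4$. Hence $D\ge\frac12(\sqrt\beta-\sqrt\beta/2)^2$, that is, $\beta\le8D$.

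*Value.* Couple $\pi$ and $\pi'$ until the switch. If it happens at a history $x$ with last state $s(x)$, the expected remaining return is at most $V^\star(s(x))$ for $\pi$ and equals $V^{\pi^{\rm F}}(s(x))$ for $\pi'$. So
$$
V^\pi-V^{\pi'}\le\sum_x\rho(x)\kappa(x)g(s(x))\le\eta\beta+4\sum_x\rho(x)\tilde\pi(x)\big(g(s(x))-\eta\big)_+\le8\eta D+4\xi .
$$

*Second moment.* Write $u=u'+u''$, where $u'=(\pi\mathbf 1\{\text{clean}\}-\tilde\pi)/b$. On clean trajectories $\pi\le4\tilde\pi$, so $(\pi-\tilde\pi)^2\le9\tilde\pi(\sqrt\pi-\sqrt{\tilde\pi})^2$. Using $b\ge\tilde\pi/2$,
$$\mathbb E_b[(u')^2]\le2\,(9\cdot2D+\beta/4)\le40D .$$
By (8), $0\le u''\le8H$ and $\mathbb E_b[u'']=\beta$. So $\mathbb E_b[(u'')^2]\le64HD$, and $\mathbb E_b[u^2]\le2(40+64H)D\le208HD$. ∎

### D.2 The decision rule

**Lemma 4.** *Suppose that $\tilde\pi$ and all candidates vanish wherever $b$ does, and that $\alpha u_k\ge-1/2$ for all $k$. With probability at least $1-\delta/3$, the output of (5) satisfies*
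$$V^{\hat\pi}\ge V^{\pi'_{k_\star}}-2\alpha\,\mathbb E_b[u_{k_\star}^2]-\frac{2\ell}{\alpha n_2}.$$

*Proof.* The law of $R$ given $\tau$ does not depend on the policy. Hence $Y_k=u_k(\tau)R$ has mean $m_k=V^{\pi_k'}-V^{\tilde\pi}$ under $b$. Also $\alpha Y_k\ge-1/2$ and $Y_k^2\le u_k^2$. Let $Z_k$ be the product in (5).

Lemma 5, applied to the factors $1+\alpha Y_k$, gives
$$\log Z_k\le n_2\alpha m_k+\ell$$
except with probability $e^{-\ell}$. For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. So Lemma 5, applied to the factors $1/(1+\alpha Y_{k_\star})$, gives
$$\log Z_{k_\star}\ge n_2\big(\alpha m_{k_\star}-2\alpha^2\,\mathbb E_b[u_{k_\star}^2]\big)-\ell$$
except with probability $e^{-\ell}$. The $K+1$ failure events have total probability at most $\delta/3$. Outside them, $Z_{\hat k}\ge Z_{k_\star}$ yields the claim. ∎

### D.3 Proof of Theorem 2

Take
$$n_1=\Big\lceil\frac{38400\,H\ell\,I(\lambda/96)}\varepsilon\Big\rceil,\qquad n_2=\Big\lceil\frac{4\ell}{\alpha\varepsilon}\Big\rceil=\Big\lceil\frac{3328\,H\ell}{\lambda\varepsilon}\Big\rceil .$$
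Since $I(\lambda/96)\ge96/\lambda$, their sum satisfies the stated bound.

**Case $\lambda\le208H$.** By Proposition 1 with $\eta=\lambda/16$, we have $4\xi\le\varepsilon/2$ with probability at least $1-\delta/3$. Condition on the first $n_1$ episodes. Since $\alpha\le1/4$ and $u_k\ge-2$, Lemma 4 applies. With $D=D(\pi_{k_\star},\tilde\pi)$, Lemmas 3 and 4 give
$$
V^{\hat\pi}\ge V^{\pi_{k_\star}}-(8\eta+416\,\alpha H)D-4\xi-\frac\varepsilon2\ge V^{\pi_{k_\star}}-\lambda D-\varepsilon=V^\star_{\tilde\pi,\lambda}-\varepsilon .
$$

**Case $\lambda>208H$.** Let $\mathrm{adv}_k(x,a)$ be the advantage of $\tilde\pi$ in $M_k$. It is the expected remaining return from playing $a$ at $x$ and then following $\tilde\pi$, minus the expected remaining return from following $\tilde\pi$ at $x$. It lies in $[-1,1]$ and has mean zero under $\tilde\pi(\cdot|x)$.

Let $G_{k,i}=\sum_{j\le i}\mathrm{adv}_k(x_j,a_j)$, let $G_k=G_{k,|\tau|}$, and put $\theta=8/\lambda<1/H$. Define the candidates by
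$$\pi_k'(a_i|x_i)=\tilde\pi(a_i|x_i)\,\frac{1+\theta G_{k,i}}{1+\theta G_{k,i-1}} .$$
These numbers are nonnegative and sum to one over $a_i$. The product telescopes to $\pi_k'(\tau)=\tilde\pi(\tau)(1+\theta G_k(\tau))$. With $b=\tilde\pi$ we get $u_k=\theta G_k$ and $|\alpha u_k|\le\alpha\theta H=1/104$, so Lemma 4 applies.

Put $G=G_{k_\star}$ and $\sigma^2=\mathbb E_{\tilde\pi}[G^2]$. The performance difference lemma (Kakade and Langford, 2002), with histories as states, says that $V^\pi-V^{\tilde\pi}=\mathbb E_\pi[G]$ for every $\pi$. In particular $\mathbb E_{\tilde\pi}[G]=0$ and $V^{\pi'_{k_\star}}-V^{\tilde\pi}=\theta\sigma^2$. Since $2\alpha\theta\le1/2$, Lemma 4 gives
$$V^{\hat\pi}\ge V^{\tilde\pi}+\theta\sigma^2(1-2\alpha\theta)-\frac\varepsilon2\ge V^{\tilde\pi}+\frac{4\sigma^2}\lambda-\frac\varepsilon2 .$$

It remains to show that $V^\star_{\tilde\pi,\lambda}\le V^{\tilde\pi}+4\sigma^2/\lambda$. Take any $\pi$, and put $f=\sqrt\pi-\sqrt{\tilde\pi}$ and $D=D(\pi,\tilde\pi)$. Then $\pi-\tilde\pi=f^2+2f\sqrt{\tilde\pi}$ and $\sum_\tau\rho f^2=2D$. By $|G|\le H$ and Cauchy–Schwarz,
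$$
V^\pi-V^{\tilde\pi}=\sum_\tau\rho\,(\pi-\tilde\pi)\,G\le2HD+2\sigma\sqrt{2D}\le2HD+\frac{\lambda D}2+\frac{4\sigma^2}\lambda\le\lambda D+\frac{4\sigma^2}\lambda . \qquad∎
$$

## E Proofs of the lower bounds

### E.1 Proof of Theorem 4

Suppose that $T$ episodes suffice with $N$ demonstrations. Fix $\Delta\ge8N\varepsilon$ and a state $s$. Put $p=\varepsilon/\Delta\le1/(8N)$ and $\mu=(1-p)\delta_\bot+p\delta_s$, and let the expert be deterministic and optimal. Under this $\mu$, a policy is within $\varepsilon$ of the expert exactly when it is $\Delta$-optimal at $s$.

All $N$ demonstrations are empty with probability at least $7/8$. So in every model the learner succeeds with probability at least $3/4-1/8$ when it is given $N$ empty demonstrations.

We now build a learner for Definition 1. Give the original learner $N$ empty demonstrations. For each of its episodes, toss a coin with bias $p$. On heads, play a real episode from $s$. On tails, report an empty episode. Abort if more than $8pT$ real episodes would be needed.

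By Markov's inequality, we abort with probability at most $1/8$. The new learner therefore succeeds with probability at least $1/2$. As $s$ was arbitrary, $\mathcal C_0(\Delta)\le8pT=8\varepsilon T/\Delta$. ∎

### E.2 Proof of Theorem 5

**The class.** Put $m=16N/L\ge16$ and $\Delta_0=4m\varepsilon\le1/4$. Each layer has $Lm=16N$ states, divided into $L$ groups of $m$. Episodes start uniformly in the first layer.

Action $0$ moves to a uniform state of the next layer with no reward. In the last layer it ends the episode with reward $1/2$. Each of $A$ further actions ends the episode with a Bernoulli reward, and we call such a state–action pair an *exit*. Over all layers, each group has $J=HmA$ exits.

A model marks one exit $e_j$ in each group $j\le L$. Marked exits have mean $1/2+\Delta_0$, and all other exits have mean $1/2-\Delta_0$. Thus $K=J^L$.

The expert takes a marked exit when one is available and otherwise plays $0$. It meets a marked exit with probability at least $1-e^{-1/m}\ge3/(4m)$. Hence $V^{\pi^{\mathrm E}}\ge1/2+3\varepsilon$.

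**Complexity without demonstrations.** Always playing $0$ is $\Delta_0$-optimal, so $\mathcal C_0(\Delta)=0$ for $\Delta\ge\Delta_0$. For $4\varepsilon\le\Delta<\Delta_0$, try each exit of the start state $\lceil\log(2A)/(2\Delta_0^2)\rceil$ times. By Hoeffding's inequality, with probability at least $1/2$ every empirical mean falls on the correct side of $1/2$.

If the start state has a marked exit, taking it is optimal. Otherwise, always playing $0$ loses at most $\Delta_0/m=4\varepsilon$. This uses at most $A\log(2A)/\Delta_0^2\le A\log(2A)/\Delta^2$ episodes.

**A good policy locates half of the marked exits.** Let $y(e)$ be the probability that $\hat\pi$ leaves through exit $e$. It does not depend on the model, and $y(e)\le1/(Lm)$. Let $\hat e_j$ maximize $y$ over the exits of group $j$. The contribution of group $j$ to $V^{\hat\pi}-1/2$ is
$$\Delta_0\Big(y(e_j)-\sum_{e\ne e_j\text{ in group }j}y(e)\Big),$$
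which is nonpositive unless $\hat e_j=e_j$. So, with $Z=\#\{j:\hat e_j=e_j\}$, we have $V^{\hat\pi}\le1/2+4\varepsilon Z/L$.

Coming within $\varepsilon$ of the expert thus requires $Z\ge L/2$. Draw the marked exits independently and uniformly. A learner that succeeds with probability $3/4$ has $\mathbb EZ\ge3L/8$.

**Locating them is costly.** Suppose the learner uses $T$ episodes. At most $L/16$ groups have their exits taken more than $n_0=16T/L$ times. Fix a group $j$ and the marks of all other groups. Halt the learner just before it would observe more than $n_0$ rewards from the exits of group $j$. Let $F_e$ be the event that it is not halted and $\hat e_j=e$.

Let $\mathbb P_e$ be the law of the halted run when $e_j=e$. Let $\mathbb P_0$ be its law when group $j$ has no marked exit, with the expert defined by the same rule. Let $\bar n(e)$ be the expected number of rewards observed at $e$ under $\mathbb P_0$, so that $\sum_e\bar n(e)\le n_0$. We pass from $\mathbb P_0$ to $\mathbb P_e$ in two steps.

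1. Change the reward law at $e$. The Kullback–Leibler divergence between the two runs is $\bar n(e)\,\mathrm{kl}(\frac12-\Delta_0,\frac12+\Delta_0)\le16\Delta_0^2\,\bar n(e)$.
2. Change the expert. The demonstrations can be coupled to agree unless one of them visits the state of $e$, which has probability at most $N/(Lm)=1/16$.

By Pinsker's inequality, $\mathbb P_e(F_e)\le\mathbb P_0(F_e)+\sqrt{8\Delta_0^2\bar n(e)}+1/16$. The events $F_e$ are disjoint. Averaging over $e$ with Jensen's inequality, and then over the other marks and over $j$, gives
$$
\frac38\le\frac{\mathbb EZ}L\le\frac1{16}+\frac1J+\sqrt{\frac{128\,\Delta_0^2\,T}{LJ}}+\frac1{16}.
$$
Since $J\ge16$, the square root is at least $3/16$, so $T\ge LJ/(4000\,\Delta_0^2)$. Substituting $LJ=16HAN$ and $\Delta_0=64N\varepsilon/L$ gives $T\ge2^{-20}HAL^2/(N\varepsilon^2)$. ∎

## F Technical lemmas

Both lemmas are standard. We include their short proofs.

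**Lemma 5.** *Let $X_1,\dots,X_n$ be nonnegative and adapted to a filtration $(\mathcal F_t)$. Suppose that $\mathbb E[X_t\mid\mathcal F_{t-1}]\le1-e_t$, where $e_t$ is real and $\mathcal F_{t-1}$-measurable. Then, with probability at least $1-\delta'$,*
$$\prod_{t\le n}X_t\le\frac1{\delta'}\exp\Big(-\sum_{t\le n}e_t\Big).$$

*Proof.* Since $1-e_t\le\exp(-e_t)$, the product $\prod_tX_t\exp(e_t)$ has expectation at most $1$. Apply Markov's inequality. ∎

**Lemma 6.** *A learner plays policies $\pi^1,\dots,\pi^T$ adaptively. Playing $\pi$ yields an observation in a finite set, with law $\mathbb P^\pi$ in one environment and $\bar{\mathbb P}^\pi$ in another. Let $d(\pi)=\mathsf h^2(\mathbb P^\pi,\bar{\mathbb P}^\pi)$. For every event $E$ determined by the output,*
$$\mathbb P(E)\le\bar{\mathbb P}(E)+\frac14+32\,\bar{\mathbb E}\sum_{t\le T}d(\pi^t).$$

*Proof.* By conditioning on its random seed, we may assume that the learner is deterministic. Give it a budget of $1/32$, charge $d(\pi^t)$ for round $t$, and halt it before any round that it cannot afford.

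We claim that, from any point with remaining budget $v$, the two laws of the remaining transcript have affinity $1-\mathsf h^2$ at least $1-v$. This is clear if the run has halted or ended. Otherwise the next round costs some $d\le v$. By backward induction, the affinity is then at least $(1-d)(1-v+d)\ge1-v$.

The two halted runs are therefore within total variation $\sqrt{2/32}=1/4$. Let $F$ be the event that the run halts, or ends with $E$. Then
$$\mathbb P(E)\le\mathbb P(F)\le\bar{\mathbb P}(F)+\frac14\le\bar{\mathbb P}(E)+\bar{\mathbb P}\Big(\sum_{t\le T}d(\pi^t)>\frac1{32}\Big)+\frac14 .$$
Markov's inequality completes the proof. ∎
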